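# Optimal Offline Meta-Learning for System Identification in Linear Time-Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the episodic block model of a linear time-varying (LTV) system, offline meta-learning uses $D$ past blocks of length $L$ to find an initialization close to the parameters of a new block. Existing bounds multiply the model dissimilarity $\eta$ by a factor that grows with the conditioning of the controllability Gramians. We give a meta-learner whose error is at most $\eta+\tilde O((DL)^{-1/2})$, for every $D\ge1$, every $L\ge2$ and arbitrary correlation across blocks. The coefficient one is the smallest possible. We then determine the optimal remainder for contractive systems with $n$ states and $m\le n$ inputs. For large $D$, it has order $\sqrt{nm}/(L\sqrt D)$ when $L\le\sqrt m$, stays at $\sqrt{n/D}$ when $\sqrt m\le L\le cn$, and drops to the time-invariant rate $\sqrt{n/(DL)}$ when $L\ge Cn$.

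## 1 Introduction

Model-based reinforcement learning and adaptive control both need an estimate of the system dynamics. When the dynamics keep changing, few samples are available for the current model, and the learner must also draw on earlier, related models.

Lin, Wang and Zhang [1] formalized this problem by an episodic block model, in which the parameter $\phi_d$ is fixed during the $L$ steps of block $d$. They train an initialization $\phi_\theta^*$ on $D$ blocks by MAML [2], using $M$ samples per block for the inner gradient step. Their main theorem states that, with high probability,

$$\|\phi^*_\theta-\phi_j\|\le C_0\,\eta+\tilde O(D^{-1/2})\sqrt{V_\phi}+\tilde O\big([D(L-M)]^{-1/2}\big).\tag{1}$$

Here $\eta$ and $V_\phi$ bound the mean and mean square distance from the offline models to the target $\phi_j$, and $\tilde O$ hides dimensions, system constants and logarithms. The constant $C_0$ is a ratio of Gramian eigenvalues times a numerical factor above 2000. Since $C_0\eta$ does not decrease with $D$, it determines the guarantee once enough blocks have been collected.

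This paper makes three contributions.

(1) We replace $C_0$ by the optimal value 1 and remove the $V_\phi$ term (Theorem 1). The dependence on the failure probability $\delta$ is logarithmic, whereas it is $\delta^{-1/2}$ in [1]. No minimum number of blocks is needed.

(2) We prove matching lower bounds on the remainder (Theorem 2). The optimal rate has three regimes. In the middle one, longer blocks improve the error by at most a constant factor: with a single input, the first two transitions of each block are as useful as the first $cn$.

(3) We show that the estimator has to change (Proposition 1). For the MAML solution, the coefficient of $\eta$ can be arbitrarily large. That solution is also biased when $\eta=0$, so (1) fails for some of the learning rates allowed in [1].

The upper bounds are non-asymptotic. The lower bounds hold once $D$ exceeds a threshold depending on $n,m,L$, which we do not estimate. Our estimators use the noise variance, and Appendix H shows how to estimate it from the same data.

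### 1.1 Related Work

*Meta-Learning:* Collins et al. [3] study how MAML weights linear regression tasks according to their covariances. Huang and Michailidis [4] give PAC-Bayes bounds for few-shot identification of systems drawn independently from a common distribution. We allow an arbitrary sequence of systems.

*System Identification:* Sharp rates for a single linear time-invariant (LTI) system are known from one trajectory [5] and from many [6, 7]. For several similar systems, the closest results are those of Xin et al. [8] and Wang et al. [9], who bound the error of weighted or pooled least squares by a noise term plus a heterogeneity term. In [9], as in (1), the heterogeneity is multiplied by a ratio of covariance eigenvalues. Modi et al. [10] instead assume a shared basis.

In econometrics, pooling is known to be inconsistent for the mean of heterogeneous dynamics [11]. For a scalar outcome, short panels can identify the moments [12] or the distribution [13] of the autoregressive coefficient. We know of no earlier minimax rates in the dimension and the block length for the matrix problem.

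*Techniques:* The upper bounds build on the Stein–Hudson integration by parts [14], change of variables on Gaussian space [15], robust matrix means [16, 17], and the martingale small-ball method [5]. The use of the Frobenius norm in the covering step follows an idea in [18]. The lower bounds use higher likelihood derivatives, as in Bhattacharyya's bound [19], sums over distinct indices, as in [20, 21], and the Segal–Bargmann isometry [22].

## 2 Problem Formulation

### 2.1 Episodic Block Model for LTV Systems

We use the offline model of [1]. Block $d\in\{1,\dots,D\}$ starts from $x_{0,d}=0$ and follows

$$x_{t+1,d}=A_dx_{t,d}+B_du_{t,d}+w_{t,d}=\phi_d^Tz_{t,d}+w_{t,d},\qquad 0\le t<L.$$

Here $z_{t,d}=(x_{t,d},u_{t,d})\in\mathbb R^p$, $p=n+m$, and $\phi_d^T=[A_d,B_d]$. The inputs $u_{t,d}\sim\mathcal N(0,\sigma_a^2I_m)$ and disturbances $w_{t,d}\sim\mathcal N(0,\sigma_w^2I_n)$ are independent, with $\sigma_a,\sigma_w>0$. States and inputs are observed. The sequence $\phi_1,\dots,\phi_D$ is fixed and arbitrary. We drop the index $d$ when discussing one block.

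Dividing the states by $\sigma_w$ and the inputs by $\sigma_a$, we take $\sigma_w=\sigma_a=1$. Returning to the original units multiplies our remainders by at most $\max\{1,\sigma_w/\sigma_a\}$ and leaves the coefficient of $\eta$ unchanged.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive universal constants. Let $\kappa=1+\max_d\|\phi_d\|$, and let $\gamma_\ell$ be an upper bound on the Gramians:

$$\operatorname{Cov}(x_{\ell,d})=\sum_{i<\ell}A_d^i(I+B_dB_d^T)(A_d^i)^T\preceq\gamma_\ell I\quad\text{for all }d.$$

For $\ell\ge2$ this matrix dominates $I+\phi_d^T\phi_d$, so $\kappa^2\le2\gamma_\ell$. One can always take $\gamma_2=\kappa^4$.

### 2.2 Meta-Learning based System Identification

Define the centroid and the dissimilarity from a target $\phi$ by

$$\bar\phi=\frac1D\sum_d\phi_d,\qquad \eta(\phi)=\frac1D\sum_d\|\phi_d-\phi\|.$$

Assumption 1 of [1] gives $\eta(\phi_j)\le\eta$.

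Let $z_{tr,d},w_{tr,d}$ have as columns the samples with $t<M$, and let $z_{te,d},w_{te,d}$ contain the rest. By [1, Lemma 1], MAML with learning rate $\alpha$ returns

$$\phi_\theta^*=\Big(\sum_dZ_dZ_d^T\Big)^{-1}\sum_dZ_d(Z_d^T\phi_d+W_d),\tag{2}$$

where $Z_d=(I-\alpha z_{tr,d}z_{tr,d}^T)z_{te,d}$ and $W_d=w_{te,d}^T-\alpha z_{te,d}^Tz_{tr,d}w_{tr,d}^T$. Bound (1) is stated for all $0<\alpha<1/\bar\lambda$, where $\bar\lambda\asymp\log D$ when the other parameters are fixed.

**Proposition 1.** *Let $D\to\infty$ with $L,M,\delta$ fixed.*

*(a) There is a stable scalar example with $\eta=V_\phi=0$ in which, for $\alpha=1/(2\bar\lambda)$, the error of $\phi_\theta^*$ has order $1/\log D$ in probability.*

*(b) For every $\beta>0$ there are two stable systems at distance 2 with the following property. If the blocks alternate between them and $0\le\alpha<1/\bar\lambda$, then $\phi_\theta^*$ is at distance at least $\beta/4-o_P(1)$ from both.*

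Part (b) includes pooled least squares, which is the case $\alpha=0$. We therefore ask whether another meta-learner attains coefficient one, and how small its remainder can be.

## 3 Performance Analysis of Offline Meta-Learning

The first lemma shows that a bound with coefficient one for all targets is equivalent to estimating the centroid.

**Lemma 1.** *For every matrix $\hat\phi\in\mathbb R^{p\times n}$,*
$$\sup_{\phi\in\mathbb R^{p\times n}}\big\{\|\hat\phi-\phi\|-\eta(\phi)\big\}=\|\hat\phi-\bar\phi\|.$$

Pooling weights the blocks by their Gramians and so misses the centroid. Averaging per-block estimates gives equal weights, but retains their bias however large $D$ is. We construct two per-block statistics with no bias.

### 3.1 Short Blocks: Using the Initial Transient

The reset gives $\mathbb E[x_2x_1^T]=A+ABB^T$, and the inputs let us cancel the second term. Fix $2\le\ell\le L$. Put $q_{st}=u_s^Tu_t-m\mathbf 1\{s=t\}$ and $c_\ell=(\ell-1)(\ell+2)/2$, and define

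$$S_\ell^T=\Big[\;x_2x_1^T-\frac1{c_\ell}\sum_{0\le s\le t\le\ell-2}q_{st}\,x_{t+2}x_{s+1}^T,\quad x_1u_0^T\;\Big].\tag{3}$$

**Lemma 2.** *We have $\mathbb ES_\ell=\phi$. For all unit vectors $a,v$, we have $\mathbb E(a^TS_\ell v)^2\le s_\ell^2$, where $s_\ell=14\gamma_\ell(1+\sqrt m/\ell)$.*

This statistic has heavy tails, so we clip it before averaging. Let $\mathcal N$ be a product of $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^n$, chosen so that

$$|\mathcal N|\le9^{p+n},\qquad\|X\|\le2\max_{(a,v)\in\mathcal N}|a^TXv|\quad\text{for all }X.\tag{4}$$

Let $r=p+\log(1/\delta)$ and $\tau=s_\ell\sqrt{D/r}$, and write $[\cdot]_\tau$ for clipping to $[-\tau,\tau]$. The short-block initialization is

$$\hat\phi_\ell\in\arg\min_\phi\max_{(a,v)\in\mathcal N}\Big|a^T\phi v-\frac1D\sum_d[a^TS_{\ell,d}v]_\tau\Big|.\tag{5}$$

### 3.2 Long Blocks: Integration by Parts

Let $T=L-1$, and let $Y$ have columns $y_t=(z_{t-1},z_t,x_{t+1})$ for $1\le t\le T$. For $a\in\mathbb R^p$ put

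$$h^a=Y^T(YY^T)^{-1}(a,0,0)\in\mathbb R^T.$$

These weights satisfy

$$\sum_th^a_tz_{t-1}=a,\qquad\sum_th^a_tz_t=0,\qquad\sum_th^a_tx_{t+1}=0.\tag{6}$$

Regard $h^a$ as a function of the trajectory. We define $S_*\in\mathbb R^{p\times n}$ and the long-block initialization by

$$S_*^Ta=-\sum_{t=1}^T\nabla_{x_t}h_t^a,\qquad\hat\phi_*=\frac1D\sum_dS_{*,d}.\tag{7}$$

The constraints (6) are chosen so that integration by parts against the trajectory density returns exactly $\phi^Ta$. The derivative is explicit, see (11), and $S_*$ is computable in polynomial time.

**Lemma 3.** *Suppose $L\ge Cp\log(2\gamma_L)$. Then $S_*$ is almost surely defined, and $S_*=\phi+E_1+E_2$ with $\mathbb EE_1=\mathbb EE_2=0$. For unit $a,v$ and $|\lambda|\le cL/\kappa^2$,*
$$\mathbb Ee^{\lambda a^TE_1v}\le e^{C\kappa^4\lambda^2/L},\qquad\mathbb E\|E_2\|^4\le C\kappa^8e^{-L/8}.$$

### 3.3 Summary of Main Results

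**Theorem 1.** *Let $D\ge1$, $L\ge2$, $\delta\in(0,1)$, and let $\phi_1,\dots,\phi_D$ be arbitrary. In each of the following cases, with probability at least $1-\delta$,*
$$\|\hat\phi-\phi\|\le\|\bar\phi-\phi\|+\epsilon\le\eta(\phi)+\epsilon\qquad\text{for all targets }\phi.$$

*(a) For any $2\le\ell\le L$, take $\hat\phi=\hat\phi_\ell$ and*
$$\epsilon=C\gamma_\ell\Big(1+\frac{\sqrt m}{\ell}\Big)\sqrt{\frac{n+m+\log(1/\delta)}{D}}.$$

*(b) If $L\ge L_0:=C[(n+m)\log(2\gamma_L)+\log(1/\delta)]$, take $\hat\phi=\hat\phi_*$ and*
$$\epsilon=C\kappa^2\sqrt{\frac{n+m+\log(1/\delta)}{DL}}.$$

**Impact of Model Similarity.** No estimator has a coefficient below one. Suppose all offline blocks equal $\phi_0$, and let $\|\Delta\|=\eta$. The two targets $\phi_0\pm\Delta$ have dissimilarity $\eta$, and every estimate is at distance at least $\eta$ from one of them.

**Impact of $L$ and $D$.** If $L<L_0$, part (a) with $\ell=2$ gives $\epsilon\le C\gamma_2\sqrt{mL_0r/(DL)}$. In [1] the parameters lie in a compact set with spectral radii at most one, so $\gamma_L$ grows at most polynomially in $L$. In the notation of (1), the two parts therefore give
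$$\|\hat\phi-\phi_j\|\le\eta+\tilde O\big((DL)^{-1/2}\big)\qquad\text{for all }L\ge2,\ D\ge1.$$

**Combination with Other Estimators.** Pooling can be more accurate when the models are nearly identical, and this advantage can be kept. Given any estimator $\tilde\phi$, such as MAML or least squares, return $\tilde\phi$ if $\|\tilde\phi-\hat\phi\|\le2\epsilon$, and return $\hat\phi$ otherwise. On the event of Theorem 1, the result is within
$$\min\{3\epsilon,\ \|\tilde\phi-\bar\phi\|\}$$
of the centroid, because $\tilde\phi$ is rejected only when $\|\tilde\phi-\bar\phi\|>\epsilon$.

**Computation.** The net in (5) has exponential size. Appendix D gives a polynomial-time version of part (a), with $p+\log(1/\delta)$ replaced by $p\log(4p/\delta)$.

## 4 Lower Bound for Offline Meta-Learning

Let $\Theta_0=\{(A,B):\|A\|\le1/2,\ \|B\|\le1\}$. Define $\mathcal R(D,L)$ as the infimum of all $\epsilon$ for which some estimator satisfies
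$$\mathbb P\big(\|\hat\phi-\phi\|\le\eta(\phi)+\epsilon\ \text{ for all }\phi\in\mathbb R^{p\times n}\big)\ge3/4$$
for every sequence in $\Theta_0$. By Lemma 1, this is the minimax error for the centroid.

We hide the influence of one state coordinate by cancelling it with the others. Let $N=\lfloor n/2\rfloor$, and consider an auxiliary system with state coordinates $0,\dots,N$, with $m$ inputs and parameter $\theta=(A,B)$. Let $\xi_i\in\mathbb R^L$ be the trajectory of coordinate $i$ at times $1,\dots,L$. Let $\mathcal L_\theta$ be the likelihood ratio relative to $\theta=0$, and let $\mathcal H$ be the linear span of its partial derivatives in $\theta$, of all orders, at zero. With $\mathbb E_0$ denoting expectation under $\theta=0$, set

$$\mathcal J=\inf_{f_1,\dots,f_N\in\mathcal H}\mathbb E_0\Big\|\xi_0-\sum_{i=1}^Nf_i\xi_i\Big\|^2.$$

**Lemma 4.** *For $n\ge4$, we have $\liminf_{D\to\infty}\sqrt D\,\mathcal R(D,L)\ge c\sqrt{n/\mathcal J}$.*

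Taking $f_i=0$ gives $\mathcal J\le L$ and the usual LTI rate. The main step is to show that almost all of $\xi_0$ can be cancelled.

**Lemma 5.** *If $1\le m\le n$ and $2\le L\le cn$, then $\mathcal J\le\min\{32,\ 8L^2/m\}$.*

To obtain the constant bound, we differentiate the likelihood along paths through distinct state coordinates. The resulting expressions are closed under operations that let us perform the cancellation by a matrix fixed-point equation.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for $1\le m\le n$ and all $D\ge D_0(n,m,L)$,*

$$\mathcal R(D,L)\asymp\begin{cases}\dfrac{\sqrt{nm}}{L\sqrt D},&2\le L\le\min\{\sqrt m,\,cn\},\\[3mm]\sqrt{\dfrac nD},&\max\{2,\sqrt m\}\le L\le cn,\\[3mm]\sqrt{\dfrac n{DL}},&L\ge Cn.\end{cases}$$

*The implied constants are universal, and the estimators of Theorem 1 attain these rates.*

In particular, increasing $L$ by a constant factor, from $cn$ to $Cn$, reduces the optimal remainder by a factor of order $\sqrt n$.

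## 5 Conclusions

Offline meta-learning can reach the model dissimilarity $\eta$ with no Gramian factor, even from blocks of length two. For blocks longer than a multiple of the dimension, the remainder is as small as for an LTI system. For shorter blocks it is necessarily larger, and Theorem 2 gives its order. The window $cn<L<Cn$, the optimal rates for small $D$ or $m\gg n$, and the optimal dependence on $\kappa$ and $\gamma_L$ remain open.

## A Proofs of Proposition 1 and Lemma 1

The summands in (2) are polynomials in $\alpha$ whose coefficients have finite variance. In both examples, their averages over blocks are therefore within $O_P(D^{-1/2})$ of their expectations, uniformly in $\alpha\in[0,1]$.

*Proposition 1(a).* Take $(A,B)=(1/2,1)$, $M=2$ and $L\ge6$. Since $\mathbb E[Z_dw_{te,d}^T]=0$,
$$\mathbb E[Z_dW_d]=-\alpha\sum_{t=2}^{L-1}\mathbb E\big[z_t\{x_tx_1w_1+u_t(u_0w_0+u_1w_1)\}\big]+O(\alpha^2).$$
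The second coordinate of each summand is zero. The first is
$$\mathbb E[x_t^2x_1w_1]=2\,\mathbb E[x_tx_1]\,\mathbb E[x_tw_1]=2^{5-2t}>0.$$
As $\alpha\to0$, the matrix $\mathbb E[Z_dZ_d^T]$ tends to a positive diagonal matrix. Since $\alpha\asymp1/\log D\gg D^{-1/2}$, the vector $(\phi_\theta^*-\phi)/\alpha$ converges in probability to a nonzero limit.

*Proposition 1(b).* Take $n=3$, $m=1$, $1\le M<L$, and
$$A_\pm=\pm\tfrac12e_3e_1^T,\qquad B_\pm=(\beta,\pm1,0)^T.$$
These systems are at distance 2. Since $\alpha\to0$, (2) has the same limit as pooled least squares on the testing samples. For $t\ge1$, the covariance of $z_t$ averaged over both signs is diagonal, with second entry 2. For both signs, $\mathbb E[x_{t+1}(3)\,x_t(2)]=\beta/2$. The estimated $(3,2)$ entry of $A$ thus tends to $\beta/4$, while its true value is zero. ∎

*Lemma 1.* Convexity gives $\|\bar\phi-\phi\|\le\eta(\phi)$, so the triangle inequality proves "$\le$". Conversely, choose unit $a,v$ with $a^T(\hat\phi-\bar\phi)v=\|\hat\phi-\bar\phi\|$. The top singular value of $av^T$ is simple, so for fixed $X$,
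$$\|X+\lambda av^T\|=\lambda+a^TXv+o(1)\quad\text{as }\lambda\to\infty.$$
Taking $\phi=-\lambda av^T$ proves "$\ge$". ∎

## B Proof of Lemma 2

For $s\le t$, Wick's formula gives
$$\mathbb E[q_{st}x_{t+2}x_{s+1}^T]=\mathbb E[x_{t+2}u_t^T]\,\mathbb E[u_sx_{s+1}^T]+\mathbb E[x_{t+2}u_s^T]\,\mathbb E[u_tx_{s+1}^T]=(1+\mathbf 1\{s=t\})ABB^T.$$
These multiplicities sum to $c_\ell$. Together with $\mathbb E[x_2x_1^T]=A+ABB^T$ and $\mathbb E[x_1u_0^T]=B$, this proves $\mathbb ES_\ell=\phi$.

Write $\gamma=\gamma_\ell$. The second moment of the sum in (3), in the direction $(a,v)$, consists of terms $\mathbb E[q_{st}q_{s't'}g_1g_2g_3g_4]$. Here the $g_i$ are linear functionals of states, with variance at most $\gamma$. Wick's formula has at most 105 pairings, and the centering of $q$ removes those that pair two inputs within the same $q$.

Pairings that join both inputs of $q_{st}$ to those of $q_{s't'}$ contribute at most $2m\cdot3\gamma^2$ in total, and only when $(s,t)=(s',t')$. After summing over input coordinates, every other nonzero pairing is a product of two factors of the form $\mathbb E[g_ig_j]$ or $\langle\mathbb E[ug_i],\mathbb E[u'g_j]\rangle$, where $u,u'$ are input vectors. Each factor has absolute value at most $\gamma$, because $\|\mathbb E[ug_i]\|\le\sqrt\gamma$.

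The number of pairs $(s,t)$ is $\ell(\ell-1)/2$, which lies between $\ell^2/4$ and $c_\ell$. The normalized sum therefore has second moment at most $\gamma^2(105+24m/\ell^2)$. The two other terms in (3) each have second moment at most $3\gamma^2$. Minkowski's inequality finishes the proof. ∎

## C Proof of Lemma 3

Write $\gamma=\gamma_L$, $\nu=2p+n$ and $\sigma=\sqrt{\lambda_{\min}(YY^T)}$.

### C.1 Lower bound on $\sigma$

**Lemma C.1.** *There is $s_0=c\sqrt L/\kappa$ such that*
$$\mathbb P(\sigma\le2\varepsilon s_0)\le(\varepsilon/e)^{L/8}\qquad\text{for }0<\varepsilon\le1.\tag{8}$$

*Proof.* Let $k=\lfloor T/3\rfloor$. The assumption on $L$ ensures $k\ge L/4$, $k\ge4\nu$ and $k\ge\nu\log(34\gamma)$.

The linear map
$$(z,z',x)\mapsto\big(z,\ z'-(\phi^Tz,0),\ x-\phi^Tz'\big)$$
has norm at most $\kappa$. For $t\ge2$, it sends $y_t$ to a vector with identity covariance conditionally on $z_0,\dots,z_{t-2}$. So for unit $b$, the variable $b^Ty_t$ is conditionally Gaussian with variance at least $\kappa^{-2}$. The conditional mean of $e^{-\lambda(b^Ty_t)^2}$ is then at most $\kappa/\sqrt{2\lambda}$. Apply this at $t=3,6,\dots,3k$, and use Markov's inequality with $\lambda=\kappa^2/(2\varepsilon^2)$. For every $\varepsilon>0$,
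$$\mathbb P\big(\|Y^Tb\|\le\varepsilon\sqrt k/\kappa\big)\le(\sqrt e\,\varepsilon)^k.\tag{9}$$

Now let $\varepsilon\le1$ and $s=\varepsilon\sqrt k/\kappa$. The matrix $Y$ is centered Gaussian with $\mathbb E\|Y\|_F^2\le\gamma\nu T$. Since $\operatorname{Cov}(y_t)\preceq3\gamma I$, every unit linear functional of $Y$ has variance at most $3\gamma T$. By Gaussian concentration, except with probability $\varepsilon^k$,
$$\|Y\|_F\le\sqrt{\gamma\nu T}+\sqrt{6\gamma Tk\log(1/\varepsilon)}\le\Lambda:=8k\sqrt\gamma/\varepsilon.$$

Consider the random set
$$\mathcal B=\{b:\ 1/2\le\|b\|\le3/2,\ \|Y^Tb\|\le2s\},$$
and normalize volume so that the unit ball has volume one. By (9), $\mathbb E\operatorname{vol}\mathcal B\le(3/2)^\nu(7\varepsilon)^k$.

Suppose $\sigma\le s$ and $\|Y\|_F\le\Lambda$, and choose a unit $b_0$ with $\|Y^Tb_0\|\le s$. Let $\beta$ be uniform in the ball of radius $\rho=s\sqrt\nu/(2\Lambda)\le1/2$. Then $\mathbb E_\beta\|Y^T\beta\|^2\le\rho^2\Lambda^2/\nu=s^2/4$. So $b_0+\beta\in\mathcal B$ with probability at least $3/4$, and $\operatorname{vol}\mathcal B\ge\frac34\rho^\nu$.

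Markov's inequality and $\kappa^2\le2\gamma$ now give
$$\mathbb P(\sigma\le s)\le\varepsilon^k+\frac43\Big(\frac{34\gamma\sqrt{k/\nu}}{\varepsilon^2}\Big)^\nu(7\varepsilon)^k\le(C\varepsilon)^{k/2}.$$
The last step uses $(34\gamma)^\nu\le e^k$, $(k/\nu)^\nu\le e^k$ and $2\nu\le k/2$. Rescaling $\varepsilon$ proves (8). ∎

### C.2 An exponential inequality

**Lemma C.2.** *Let $\xi\in\mathbb R^T$ be Gaussian with density proportional to $e^{-U}$, where $\nabla^2U\preceq\kappa^2I$. Let $g:\mathbb R^T\to\mathbb R^T$ be $b_1$-Lipschitz with $\|g\|\le b_0$, and put $\mathcal Dg=g^T\nabla U-\operatorname{div}g$. For $|\lambda|\le1/(2b_1)$,*
$$\mathbb Ee^{\lambda\mathcal Dg}\le\exp\{\lambda^2(\kappa^2b_0^2/2+Tb_1^2)\}.$$
*In particular, $\mathbb E\,\mathcal Dg=0$.*

*Proof.* The map $\xi\mapsto\xi-\lambda g(\xi)$ is a bi-Lipschitz bijection with positive Jacobian determinant almost everywhere. Changing variables gives
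$$1=\mathbb E\big[e^{U(\xi)-U(\xi-\lambda g)}\det(I-\lambda\nabla g)\big].$$
Taylor's formula gives $U(\xi)-U(\xi-\lambda g)\ge\lambda g^T\nabla U-\lambda^2\kappa^2b_0^2/2$. The series for the logarithm gives
$$\log\det(I-\lambda\nabla g)\ge-\lambda\operatorname{div}g-T\lambda^2b_1^2.$$
Substituting proves the bound. Since it holds for both signs of $\lambda$, the mean is zero. ∎

### C.3 Decomposition of $S_*$

Fix unit $a,v$, and write $h=h^a$ and $\xi_t=v^Tx_t$ for $1\le t\le T$. Conditionally on all other coordinates of the trajectory, $\xi$ has density proportional to $e^{-U}$, where
$$U=\frac12\sum_{t<L}\|x_{t+1}-\phi^Tz_t\|^2.$$
Its Hessian in $\xi$ is at most $(1+\|A\|)^2I\preceq\kappa^2I$, and
$$\partial_{\xi_t}U=v^T\big[x_t-\phi^Tz_{t-1}-A^T(x_{t+1}-\phi^Tz_t)\big].$$
By (6), $h^T\nabla U=-a^T\phi v$. By (7), $-\operatorname{div}h=a^TS_*v$. Hence
$$\mathcal Dh=a^T(S_*-\phi)v.\tag{10}$$

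With $\Omega=(YY^T)^{-1}$, differentiation gives
$$dh=(I-Y^T\Omega Y)(dY)^T\Omega\,(a,0,0)-Y^T\Omega\,(dY)\,h.\tag{11}$$
Each state occurs at most three times in $Y$, so $\|dY\|\le\sqrt3\|d\xi\|$. Thus $\|h\|\le1/\sigma$, $\|\nabla h\|\le4/\sigma^2$, and $\sigma$ is $\sqrt3$-Lipschitz in $\xi$.

For $s>0$, let $\chi_s=\min\{1,(\sigma/s-1)_+\}$ and $g_s=\chi_sh$, with $g_s=0$ where $\sigma=0$. Then $\|g_s\|\le1/s$, and $g_s$ is $6/s^2$-Lipschitz. We have $\mathcal Dg_s=\chi_s\mathcal Dh-h^T\nabla\chi_s$ and $|\mathcal Dh|\le\kappa+4T/\sigma^2$. Therefore, almost surely and for all unit $a,v$,
$$|\mathcal Dh-\mathcal Dg_s|\le(\kappa+4L/\sigma^2)\,\mathbf 1\{\sigma\le2s\}.\tag{12}$$

Integrating (8), with $L\ge128$, yields
$$\mathbb E\big[(2s_0/\sigma)^8\,\mathbf 1\{\sigma\le2s_0\}\big]\le2e^{-L/8}.\tag{13}$$
Lemma C.2 gives $\mathbb E\,\mathcal Dg_s=0$. Letting $s\to0$ in (12) and using dominated convergence, we obtain $\mathbb E\,\mathcal Dh=0$. By (10), $\mathbb ES_*=\phi$.

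The cutoff does not depend on $a$ or $v$, so $\mathcal Dg_{s_0}$ is bilinear in $(a,v)$. Define $E_1$ by $a^TE_1v=\mathcal Dg_{s_0}$, and put $E_2=S_*-\phi-E_1$. Both are centered. Lemma C.2 with $b_0=1/s_0$ and $b_1=6/s_0^2$ gives the bound on $E_1$. Equations (12) and (13) give the bound on $E_2$. ∎

## D Proof of Theorem 1

By the triangle inequality and convexity, it suffices to prove $\|\hat\phi-\bar\phi\|\le\epsilon$.

(a) By Lemma 2, clipping changes each mean by at most $s_\ell^2/\tau$. Apply Bernstein's inequality and a union bound over $\mathcal N$. With probability $1-\delta$, every clipped average in (5) differs from $a^T\bar\phi v$ by at most
$$s_\ell^2/\tau+Cs_\ell\sqrt{r/D}+C\tau r/D\le C's_\ell\sqrt{r/D}.$$
The minimizer fits these averages at least as well as $\bar\phi$ does. By (4), $\|\hat\phi_\ell-\bar\phi\|\le4C's_\ell\sqrt{r/D}$.

(b) Lemma 3, independence of the blocks, Chernoff's bound and (4) give, with probability $1-\delta/2$,
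$$\Big\|\frac1D\sum_dE_{1,d}\Big\|\le C\kappa^2\Big(\sqrt{\frac r{DL}}+\frac r{DL}\Big).$$
The first term dominates because $r\le L$. Next,
$$\mathbb E\Big\|\frac1D\sum_dE_{2,d}\Big\|_F^2\le\frac{Cn\kappa^4e^{-L/16}}D\le\frac{C'n\kappa^4\delta}{DL},$$
because $L\ge32\log(1/\delta)$. Markov's inequality finishes the proof. ∎

*Polynomial-time version of (a).* We use the following result of Minsker [17]. Let $X_d$ be independent symmetric $k\times k$ matrices with $\|\sum_d\mathbb EX_d^2\|\le Ds^2$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\vartheta=s^{-1}\sqrt{2\log(2k/\delta)/D}$. Then, with probability $1-\delta$,
$$\Big\|\frac1{D\vartheta}\sum_d\psi(\vartheta X_d)-\frac1D\sum_d\mathbb EX_d\Big\|\le s\sqrt{\frac{2\log(2k/\delta)}D}.$$
Apply this to $X_d=\begin{pmatrix}0&S_{\ell,d}\\S_{\ell,d}^T&0\end{pmatrix}$ and take the upper right block. Here $k\le2p$, and Lemma 2 allows $s^2=ps_\ell^2$.

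## E Proof of Lemma 4

Let $\mathcal V_k$ be a maximal $1/64$-separated subset of the unit ball of $\mathbb R^k$, so that $|\mathcal V_k|\ge64^k$. We use Fano's inequality in the following form.

**(F)** If $\mathrm{KL}(P_v\|P_0)\le k$ for all $v\in\mathcal V_k$, then every procedure recovers $v$ with average probability at most $(k+\log2)/(k\log64)<1/2$.

*The prior.* Fix $\mathcal J'>\mathcal J$, and write $\zeta_t\in\mathbb R^{N+1}$ for the auxiliary state. For $\|\theta\|\le\rho\le1$, each derivative of $\mathcal L_\theta$ is bounded by a polynomial in the data times $\exp(C\rho\|\text{data}\|^2)$. For small $\rho$, this bound has a finite fourth moment under $\theta=0$. Finite differences therefore approximate every element of $\mathcal H$ in $L^4$.

Approximating $(1,-f_1,\dots,-f_N)$ in this way gives a vector
$$f=\sum_{j=1}^bc_j\mathcal L_{\theta_j},\qquad c_j\in\mathbb R^{N+1},\quad\|\theta_j\|\le1/4,$$
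whose coordinate $0$ equals 1 and which satisfies $\mathbb E_0\sum_{t=1}^L(f^T\zeta_t)^2\le\mathcal J'$.

Draw $(\theta,F)=(0,0)$ with probability $1/2$, and $(\theta,F)=(\theta_j,2bc_j)$ with probability $1/(2b)$ for each $j$. Since $\mathbb E_0\mathcal L_\theta=1$, we have $\mathbb EF=\mathbb E_0f$, so $\mathbb EF_0=1$. The auxiliary data have density $g\ge1/2$ relative to their law under $\theta=0$, and $\mathbb E[F\mid\text{data}]=f/g$.

*The hypotheses.* Let $k=n-N-1\ge n/4$. For $v\in\mathcal V_k$, append $k$ state coordinates with dynamics
$$\omega_{t+1}=\varepsilon\,vF^T\zeta_t+w'_t,\qquad\varepsilon^2=\frac k{3D\mathcal J'},$$
where $w'_t$ is standard Gaussian noise. Draw $(\theta,F)$ independently for each block. Since $F$ is bounded, all these systems lie in $\Theta_0$ for large $D$.

The law of the auxiliary data does not depend on $v$. Given those data, $\omega$ is a Gaussian location mixture. Let $F,F'$ be independent draws from the posterior. The $\chi^2$-divergence of one block from the case $v=0$ is
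$$\mathbb E\exp\Big(\varepsilon^2\|v\|^2\sum_{t<L}(F^T\zeta_t)(F'^T\zeta_t)\Big)-1\le\varepsilon^2\,\mathbb E_0\Big[\frac1g\sum_{t<L}(f^T\zeta_t)^2\Big]+O(\varepsilon^4).$$
The expansion is valid because $F$ is bounded and $\zeta$ is a finite mixture of Gaussians. The right side is at most $2\varepsilon^2\mathcal J'+O(\varepsilon^4)$. Hence the KL divergence of $D$ blocks is at most $2k/3+o(1)$, and (F) applies.

*The conclusion.* The part of the centroid that maps coordinate $0$ to $\omega$ is $\varepsilon\bar F_0v$, where the block average $\bar F_0$ tends to 1 in probability. Suppose an estimator has centroid error at most $\varepsilon/512$ with probability $3/4$ for every sequence. It then locates $\varepsilon v$ within $\varepsilon/256$, and so recovers $v$, with probability $3/4-o(1)$. This contradicts (F). Thus $\mathcal R(D,L)\ge\varepsilon/512$ for large $D$. Letting $\mathcal J'\downarrow\mathcal J$ finishes the proof. ∎

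## F Proof of Lemma 5

Let $\upsilon_j\in\mathbb R^L$ be the trajectory of input coordinate $j$ at times $0,\dots,L-1$. Under $\theta=0$, all the $\xi_i$ and $\upsilon_j$ are independent standard Gaussian vectors. Put $Q_i=\xi_i\xi_i^T-I$. Let $J$ be the shift with $(J\xi)_1=0$ and $(J\xi)_t=\xi_{t-1}$, so that $JJ^T=I-e_1e_1^T$. Then
$$\mathcal L_\theta=\prod_{i=0}^N\exp\big(\xi_i^T\mu_i-\|\mu_i\|^2/2\big),\qquad\mu_i=\sum_jA_{ij}J\xi_j+\sum_jB_{ij}\upsilon_j.$$
Factor $i$ depends only on row $i$ of $\theta$. Its first and second derivatives at zero, in entries whose regressors are $b$ and $b'$, are
$$\xi_i^Tb\qquad\text{and}\qquad b^TQ_ib'.\tag{14}$$

### F.1 The bound $8L^2/m$

Differentiating in $B_{ij}$ and $B_{0j}$ shows that
$$f_i=\frac1{Nm}\sum_{j=1}^m(\xi_i^T\upsilon_j)(\upsilon_j^T\xi_0)\in\mathcal H.$$
The residual is $-(E+E'+EE')\xi_0$, where $E=N^{-1}\sum_{i\ge1}Q_i$ and $E'=m^{-1}\sum_j\upsilon_j\upsilon_j^T-I$. The three terms are orthogonal in $L^2$, and $\mathbb E_0Q_i^2=(L+1)I$. Since $m\le3N$ and $L+1\le N$,
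$$\mathcal J\le L(L+1)\Big(\frac1N+\frac1m+\frac{L+1}{Nm}\Big)\le\frac{8L^2}m.$$

### F.2 Derivatives along paths

Let $Q$ be a symmetric matrix variable, and put $P=I+Q$. Call a product
$$W(Q)=J_1V_1J_2\cdots V_{l-1}J_l,\qquad J_j\in\{J,J^T\},$$
*admissible of length $l$* if $V_j=Q$ whenever $(J_j,J_{j+1})=(J^T,J)$, and $V_j=P$ otherwise.

Take distinct $i_0,\dots,i_{l-1}\in\{1,\dots,N\}$, and set $i_l=0$. For each $j$, differentiate $\mathcal L_\theta$ in $A_{i_{j-1}i_j}$ if $J_j=J$, and in $A_{i_ji_{j-1}}$ if $J_j=J^T$. Row $i_j$ is differentiated twice exactly when $(J_j,J_{j+1})=(J^T,J)$. By (14), the derivative at zero is
$$\xi_{i_0}^TJ_1V_1J_2\cdots V_{l-1}J_l\,\xi_0,\qquad\text{with }V_j\text{ evaluated at }Q_{i_j}.\tag{15}$$

For a matrix-valued polynomial $H(Q)$, let $H_j$ be its homogeneous part of degree $j$. Let $\check H_j$ be the symmetric multilinear map with $\check H_j(Q,\dots,Q)=H_j(Q)$. When $\deg H\le N$, define
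$$\mathcal U[H]=\sum_j\binom Nj^{-1}\sum_{1\le i_1<\dots<i_j\le N}\check H_j(Q_{i_1},\dots,Q_{i_j}).$$
If $H$ is a product of factors that are affine in $Q$, then $\mathcal U[H]$ is the average of that product over all assignments of distinct $Q_i$ to the factors.

Multiply (15) by the vector $\xi_{i_0}$, use $\xi_{i_0}\xi_{i_0}^T=I+Q_{i_0}$, and average over the indices. This shows that $\mathcal U[PW]\xi_0=\sum_if_i\xi_i$ for some $f_i\in\mathcal H$. Now let $W$ be any real linear combination of admissible products of length at most $N$. By linearity and the independence of $\xi_0$,
$$\mathcal J\le\mathbb E_0\|\mathcal U[I-PW]\|_F^2.\tag{16}$$

### F.3 Upper bound on $\mathcal U[H]$

**Lemma F.1.** *Let $H$ be a real polynomial map of degree at most $2L$. Suppose $\|H(Q)\|_F\le4$ for all complex symmetric $Q$ with $\|Q\|\le1/100$. If $L\le cN$, then $\mathbb E_0\|\mathcal U[H]\|_F^2\le32$.*

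*Proof.* The $Q_i$ are independent and centered, so terms with different index sets are orthogonal. Therefore
$$\mathbb E_0\|\mathcal U[H]\|_F^2=\sum_j\binom Nj^{-1}\mathbb E_0\|\check H_j(Q_1,\dots,Q_j)\|_F^2.$$

Let $Z=(G+G^T)/\sqrt2$, where the $L\times L$ matrix $G$ has independent standard complex Gaussian entries. Then $\mathbb EZ_{ab}Z_{cd}=0$, and
$$\mathbb EZ_{ab}\overline{Z_{cd}}=\mathbf 1\{a=c,\,b=d\}+\mathbf 1\{a=d,\,b=c\}=\mathbb E_0(Q_1)_{ab}(Q_1)_{cd}.$$
Wick's formula gives $\mathbb E\|H_j(Z)\|_F^2=j!\,\mathbb E_0\|\check H_j(Q_1,\dots,Q_j)\|_F^2$.

Cauchy's estimate gives $\|H_j(Z)\|_F\le4(100\|Z\|)^j$. The standard Gaussian matrix bound gives $\mathbb E\|Z\|^{2j}\le[C(L+j)]^j$. Since $j\le2L\le N/2$,
$$\mathbb E_0\|\mathcal U[H]\|_F^2=\sum_j\frac{\mathbb E\|H_j(Z)\|_F^2}{N(N-1)\cdots(N-j+1)}\le16\sum_{j\ge0}(C'L/N)^j\le32.\qquad∎$$

### F.4 Construction of $W$

Let $\mathcal K_j$ be the real span of the admissible products of length $2j$ that begin with $J$ and end with $J^T$. By the definition of admissibility, for $K\in\mathcal K_i$ and $K'\in\mathcal K_j$,
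$$JPJ^T\in\mathcal K_1,\qquad KQK'\in\mathcal K_{i+j},\qquad JPKPJ^T\in\mathcal K_{i+1}.\tag{17}$$

For complex matrices with $\|Q\|\le1/100$ and $\|K\|\le3$, define
$$\Phi(K)=K(I+QK)^{-1},\qquad\mathcal T(K)=J\big[P-P\,\Phi(K)\,Q\,\Phi(K)\,P\big]J^T.$$
We have $\|\Phi(K)\|\le3.1$ and $\|\mathcal T(K)\|\le1.2$. The identity
$$\Phi(K)-\Phi(K')=(I+KQ)^{-1}(K-K')(I+QK')^{-1}$$
shows that $\Phi$ is $1.07$-Lipschitz and $\mathcal T$ is $0.1$-Lipschitz, in both the operator and Frobenius norms.

For $|z|\le2$, the map $z\mathcal T$ is therefore a contraction of the ball $\|K\|\le3$. Its fixed point $K(z)$ is a uniform limit of holomorphic iterates. So it is holomorphic for $|z|<2$, and $K(0)=0$. Write
$$K(z)=\sum_{j\ge1}z^jK_j,\qquad\Phi(K(z))=\sum_{j\ge1}z^j\Phi_j.$$
Comparing coefficients in $K=z\mathcal T(K)$ and $\Phi=K-KQ\Phi$ gives
$$K_1=JPJ^T,\qquad K_{j+1}=-JP\Big(\sum_{a+b=j}\Phi_aQ\Phi_b\Big)PJ^T,\qquad\Phi_j=K_j-\sum_{a+b=j}K_aQ\Phi_b.$$
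By (17) and induction, $K_j$ and $\Phi_j$ belong to $\mathcal K_j$ as functions of $Q$. Cauchy's estimate gives $\|\Phi_j\|\le3.1\cdot2^{-j}$.

Now let $K=K(1)$. Since $\Phi(I)=P^{-1}$, we have $\mathcal T(I)=JJ^T=I-e_1e_1^T$. Hence
$$\|K-I\|_F\le\|\mathcal T(K)-\mathcal T(I)\|_F+1\le0.1\,\|K-I\|_F+1,$$
so $\|K-I\|_F\le10/9$. It follows that
$$\|I-P\Phi(K)\|_F=\|(I-K)(I+QK)^{-1}\|_F\le1.2.$$

Take $R=\lceil\log_2L\rceil$ and $W=\sum_{j\le R}\Phi_j$. The omitted tail has operator norm at most $3.1/L$. Therefore
$$\|I-PW\|_F\le1.2+1.01\cdot3.1/\sqrt L\le4.$$
The degree of $I-PW$ and the lengths of the products in $W$ are at most $2R\le2L\le N$. Lemma F.1 and (16) give $\mathcal J\le32$. ∎

## G Proof of Theorem 2

On $\Theta_0$ we can take $\gamma_\ell=8/3$, and we have $\kappa\le3$ and $p\le2n$. The upper bounds follow from Theorem 1 with $\delta=1/4$, using $\ell=L$ in part (a). Lemmas 4 and 5 give the first two lower bounds.

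For the third, let every block have $A=0$ and $B=\varepsilon ve_1^T$, where $v\in\mathcal V_n$ and $\varepsilon^2=n/(DL)\le1$. The KL divergence from $B=0$ is at most $DL\varepsilon^2/2\le n$. An estimate within $\varepsilon/256$ of the centroid would identify $v$. By (F), $\mathcal R(D,L)\ge\varepsilon/256$. ∎

## H Unknown Noise Level

Suppose $\sigma_w$ is known only within a factor of two, so that we observe $\rho x_t$ for an unknown $\rho\in[1/2,1]$. We show that, for fixed $\delta$ and large $D$, Theorem 1 still holds with $\epsilon$ multiplied by a factor depending only on $\delta$ and the Gramian bound. The rates in Theorem 2 are then unchanged.

The rescaling multiplies the $A$ and $B$ parts of $S_\ell$ by $\rho^2$ and $\rho$. It multiplies those of $S_*$ by $\rho^{-2}$ and $\rho^{-1}$. Undoing these factors with an estimate of $\rho^2$ that has error $\epsilon'\le1/8$ gives centroid error at most $C(\epsilon+\kappa\epsilon')$. It remains to estimate $\rho^2$.

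*Short blocks.* By the calculation in Appendix B,
$$x_1x_1^T-\frac1{c_\ell}\sum_{0\le s\le t\le\ell-2}q_{st}\,x_{t+1}x_{s+1}^T$$
has mean $I$ and satisfies the moment bound of Lemma 2. Computed from the observed states, the clipped average of one diagonal entry estimates $\rho^2$ at the rate of Theorem 1(a).

*Long blocks.* Let $\ell=\lfloor L/2\rfloor$, and form $S'_d$ as in (7) from the columns $y_{\ell+1},\dots,y_{L-1}$ only. Define
$$X_1=\frac1{nD\ell}\sum_d\sum_{t<\ell}\|x_{t+1,d}\|^2,\qquad X_2=1+\frac1{nD\ell}\sum_d\sum_{t<\ell}z_{t,d}^TS'_d\,x_{t+1,d}.$$
Computed from the observed states, these quantities equal $\rho^2X_1$ and $X_2$. We estimate $\rho^2$ by their ratio. Within a block,
$$\|x_{t+1}\|^2-n-z_t^TS'x_{t+1}=(w_t^Tx_{t+1}-n)-z_t^T(S'-\phi)x_{t+1}.$$
The first terms on the right are martingale differences with second moments at most $3n\gamma_L$.

Appendix C applies to the second half of the block, after enlarging the constant in $L_0$. The statistic $S'$ differentiates only in states after time $\ell$, so its unbiasedness and the exponential bound on $E_1$ hold conditionally on $z_0,\dots,z_\ell$. Using Cauchy–Schwarz for $E_2$, the second terms are centered, with second moments at most $C\kappa^4\gamma_L^2np/L$. Independence across blocks gives
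$$\mathbb E(X_1-X_2)^2\le\frac{C\kappa^4\gamma_L^2\,p}{nDL}.$$
Also $\mathbb EX_1\ge1$ and $\operatorname{Var}X_1\le3\gamma_L^2/D$. By Chebyshev's inequality, for large $D$ the ratio has error at most $C\kappa^2\gamma_L\sqrt{p/(DL\delta)}$ with probability $1-\delta$. ∎
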